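# On a Short Proof that Tiling Functions Can Be Computed Almost Privately

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comi, DasGupta, Schapira and Srinivasan proved that every two-party tiling function with $r$ tiles has a dissection protocol of at most $4r$ steps whose average-case privacy approximation ratio is at most $4+4c$ under $c$-approximate uniform distributions. Their proof imports a theorem on binary space partitions. This note gives a self-contained proof from one short lemma about a single cut, and lowers the number of steps to $r-1$. It also proves the accompanying lower bound of $(9+c)/8$, for $0\le c<1$ and a suitable function and distribution, repairing a normalization error in the original example.

## 1. Introduction

Alice knows a row of a public matrix and Bob knows a column. They want to find the entry at the intersection, and each message may only narrow down an interval containing the speaker's input. Suppose that the regions on which the matrix is constant are rectangles, called tiles. The answer identifies a tile, but the conversation may identify a much smaller piece of it. The ratio of the two sizes measures the loss of privacy [5].

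The main theorem of Comi, DasGupta, Schapira and Srinivasan [2, Theorem 1] says that this loss can be kept constant on average when the inputs are nearly uniform. Their proof rests on the cited fact that no tile needs to be broken into more than four pieces. This note answers the following question:

> *Is there a reason for the number four that can be checked in a few lines?*

The reason is that a tile has four corners. Alice and Bob can make sure that the box of inputs still possible contains a corner of every tile it meets. To maintain this, they need only one segment, across the box or along its boundary, that cuts no tile.

## 2. Summary of Contributions

**A short proof of the constant average-case ratio.** Theorem 1(a) gives the bound $4+4c$ for all two-party tiling functions and all $c$-approximate uniform distributions. All the geometry is in Lemma 1, which makes one cut and checks one invariant. The cut depends only on the current box. There is no record of earlier cuts, no recurrence or amortized count, and no appeal to an outside result.

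**Fewer steps.** Each bit rules out a tile, so $r-1$ steps suffice in place of the $4r$ stated in [2].

**The lower bound.** Theorem 1(b) gives the bound $(9+c)/8$ for $0\le c<1$, using a distribution that satisfies the definition of $c$-approximate uniformity (see Remark 2).

## 3. Summary of Prior Related Works

### 3.1 Privacy-preserving Computation

Kushilevitz [6] characterized the two-party functions computable with perfect privacy. Feigenbaum, Jaggard and Schapira [5] introduced the privacy approximation ratio (PAR). Dissection protocols and tiling functions come from [2]. So do two ideas reused here: bounding the average PAR by the number of pieces per tile, and using a pinwheel for the lower bound.

### 3.2 Binary Space Partitions (BSP)

Paterson and Yao [8] constructed linear-size BSPs for disjoint axis-parallel segments in the plane. D'Amore and Franciosa [3] extended this to rectangles, with at most four pieces per rectangle and an $O(n\log n)$-time construction. The only earlier proof of the upper bound that I know consists of their article together with the reduction in [2]. Berman, DasGupta and Muthukrishnan [1] obtain $2r-1$ pieces in total for a tiling. That bound does not suffice here, because the PAR weights each tile by its area. Lower bounds on BSP size appear in [4].

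The four-piece bound is therefore due to [3], and the moves used below are classical. A cut that splits nothing is the "free cut" of [7]. Cutting at the far end of the longest object attached to a side is an idea I recall from the T-shaped decompositions of [8]. Counting fragments by corners is also customary in this area. I have not compared the argument with the full texts of [3, 8], and I do not claim that the resulting partition differs from theirs. The contribution is the reduction of the whole analysis to the one-cut invariant of Lemma 1.

## 4. The Model and Basic Definitions

### 4.1 Two-party Approximate Privacy

Let $f:\{0,1\}^k\times\{0,1\}^k\to\{0,1\}^t$. Order the inputs of the two parties by permutations $\Pi_1$ and $\Pi_2$, and draw the matrix of $f$ as a square of $N=2^{2k}$ unit cells. Protocols are deterministic, send one bit per step, and end with a transcript that determines the value of $f$.

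For a cell $z$, the *ideal region* $R^I(z)$ is the set of cells with the same value as $z$. For a protocol $P$, the *piece* $R^P(z)\subseteq R^I(z)$ is the set of cells with the same transcript as $z$.

**Definition 1 (average-case PAR).** The average-case PAR of $P$ under a distribution $\mathcal D$ is
$$\alpha_{\mathcal D}=\sum_z \Pr_{\mathcal D}[z]\,\rho(z),\qquad\text{where}\quad \rho(z)=\frac{|R^I(z)|}{|R^P(z)|}\ge 1 .$$

### 4.2 Dissection Protocols and Tiling Functions

A *box* is the product of an interval of rows and an interval of columns.

**Definition 2 (dissection protocol).** A protocol is a dissection protocol with respect to $(\Pi_1,\Pi_2)$ if the cells consistent with each partial transcript form a box.

Thus a step cuts the current box along a horizontal or vertical grid line, and the appropriate party says which side holds its input.

**Definition 3 (tiling function).** The function $f$ is a tiling function with respect to $(\Pi_1,\Pi_2)$ if all its ideal regions are boxes. These boxes are its *tiles*.

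Some examples in [2] take the ideal regions to be connected monochromatic components. The upper bound below covers that convention too, since it uses only that the tiles are monochromatic boxes partitioning the matrix.

## 5. Two-party Dissection Protocols with Constant Average-case PAR

**Definition 4 ($c$-approximate uniform distribution [2]).** A distribution on the cells is $c$-approximate uniform if the probabilities of any two cells differ by at most $c/N$.

**Theorem 1.**

**(a)** *Let $f$ be a tiling function with respect to $(\Pi_1,\Pi_2)$, with $r$ tiles. There is a dissection protocol for $f$ with respect to $(\Pi_1,\Pi_2)$ that uses at most $r-1$ steps and has $\alpha_{\mathcal D}\le 4+4c$ for every $c\ge0$ and every $c$-approximate uniform distribution $\mathcal D$.*

**(b)** *For every $0\le c<1$, there are a tiling function $f:\{0,1\}^2\times\{0,1\}^2\to\{0,1\}^4$ and a $c$-approximate uniform distribution $\mathcal D$ such that every protocol for $f$ has $\alpha_{\mathcal D}\ge(9+c)/8$. This includes dissection protocols of any length with respect to any pair of permutations.*

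*Proof.* We first prove a lemma about an arbitrary partition of the matrix into boxes, again called tiles. "Tile" always means a whole original tile, even when it extends outside the box under discussion. A tile *meets* a box if they share a cell. The *corners* of a tile are its corner cells, of which there are at most four.

A *seam* of a box $B$ is a horizontal or vertical segment that joins two opposite sides of $B$ and avoids the interior of every tile. A side of $B$ may itself be a seam. All other seams are *inner*.

Call $B$ **good** if it has a seam and contains a corner of every tile it meets.

**Lemma 1.** *A good box $B$ that meets more than one tile can be cut into two good boxes, each meeting fewer tiles than $B$.*

*Proof of Lemma 1.* If $B$ has an inner seam, cut along it. It is a seam of both parts, and no tile meets both parts, so both are good.

Otherwise some side of $B$ is a seam. Rotate the picture so that this is the right side. Then no tile meeting $B$ extends to the right of $B$. Among the tiles meeting the leftmost column of $B$, let $T$ be one that reaches farthest to the right. Cut $B$ along the line through the right side of $T$, into a left part $L$ and a right part $R$ (Fig. 1).

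```
           L             R
    +--------------:-----------#
    |         +----:---+       #
    |         |  S :   |       #
    |         +----:---+       #
    +==============+           #
    |      T       |           #
    +--------------+           #
    |              :           #
    +--------------:-----------#
```
*Figure 1. The cut (:), the old seam (#) and a new seam (=).*

*Seams.* The tile $T$ spans the width of $L$ and has a corner in $B$, so its top or bottom side gives a seam of $L$. Also $L\ne B$: otherwise, since $B\not\subseteq T$, the top or bottom side of $T$ would give an inner seam of $B$. So $R$ is nonempty, and the right side of $B$ is a seam of $R$.

*Corners.* A tile that meets only one part has a corner in that part. Suppose that a tile $S$ meets both. It reaches farther right than $T$, so it misses the leftmost column of $B$. It also does not extend to the right of $B$. Hence every column of $S$ is a column of $B$. Since $B$ contains a corner of $S$, it contains the whole top row or the whole bottom row of $S$. The two ends of that row are corners of $S$, one in $L$ and one in $R$.

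Finally, in both cases the cut passes between two adjacent cells of $B$ that belong to different tiles. These two tiles are boxes, so they lie on opposite sides of the cutting line, and each part misses one of them. ∎

**(a)** The whole matrix is a good box. Starting from it, the parties make the cut of Lemma 1, with ties broken by a fixed rule, and use one bit to select the part containing their input. After at most $r-1$ steps the current box lies in a single tile, which determines the value of $f$.

Each piece is good, so it contains a corner of its tile. The pieces are disjoint, so each tile has at most four of them.

Some cell has probability at most $1/N$, so every cell has probability at most $(1+c)/N$. The values of $\rho$ on one piece of a tile $T$ sum to $|T|$. Therefore
$$\alpha_{\mathcal D}\le\frac{1+c}{N}\sum_z\rho(z)\le\frac{1+c}{N}\sum_T4\,|T|=4+4c. \tag{1}$$

**(b)** Let $f$ have the following matrix, with its values written as four-bit strings:
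$$\begin{pmatrix}1&1&1&2\\4&0&0&2\\4&0&0&2\\4&3&3&3\end{pmatrix}.$$
Give each of the four corner cells of the matrix probability $p=(4+3c)/64$, and every other cell probability $q=(4-c)/64$. Since $4p+12q=1$ and $p-q=c/16$, this distribution is $c$-approximate uniform. Both the tiling and the distribution are invariant under quarter turns.

We have $\alpha_{\mathcal D}-1=\sum_z\Pr_{\mathcal D}[z](\rho(z)-1)$, a sum of nonnegative terms. Suppose that a bit separates one cell $z$ of a three-cell tile from the other two. Whatever happens later, $\rho(z)=3$, and $\rho\ge3/2$ on the other two cells. That tile then contributes at least $2\Pr_{\mathcal D}[z]+q\ge3q$ to the sum.

Since $f$ is not constant, every protocol for it has a first bit that depends on the input. By symmetry, assume that this bit divides the rows into two nonempty sets, which need not be intervals.

* If it splits both tile 2 and tile 4, then $\alpha_{\mathcal D}-1\ge6q=(24-6c)/64$.
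* Otherwise, after a half turn if necessary, it leaves tile 4 whole. It then separates the first row from the other three, and so separates the top right cell from the rest of tile 2. Hence $\alpha_{\mathcal D}-1\ge2p+q=(12+5c)/64$.

For $c<1$, both quantities exceed $(8+8c)/64$. Thus $\alpha_{\mathcal D}\ge(9+c)/8$. ∎

**Remark 1.** As in [2], the number of steps is the height of the protocol tree. If the parties must alternate strictly and finish by announcing the value, dummy bits and the announcement bring the total to at most $2r-1$ messages. The pieces do not change.

**Remark 2.** The example for part (b) in [2] uses the probabilities $(1\pm c)/16$. They differ by $2c/16$, twice what Definition 4 permits. The longer arms of the pinwheel above recover the stated bound within the definition.

**Remark 3.** The seam cannot be dropped from the invariant. In the matrix above, prolong tiles 1, 2, 3 and 4 by one cell to the left, up, right and down, respectively, inside a larger tiling. The $4\times4$ box still contains a corner of every tile it meets, but every cut destroys this property in one of the two parts.

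## 6. Extension to Non-tiling Functions

Lemma 1 does not mention function values, so it also gives [2, Proposition 1] with fewer steps.

**Proposition 1.** *Suppose that $f$ has $r$ ideal regions, each a union of at most $\delta$ disjoint boxes with respect to $(\Pi_1,\Pi_2)$. Then $f$ has a dissection protocol with respect to $(\Pi_1,\Pi_2)$ that uses at most $r\delta-1$ steps and has $\alpha_{\mathcal D}\le(4+4c)\delta$ for every $c$-approximate uniform distribution $\mathcal D$.*

*Proof.* Run the protocol of Theorem 1(a) with these boxes as the tiles. There are at most $r\delta$ of them, and each ideal region is divided into at most $4\delta$ pieces. Now repeat (1), summing over ideal regions, with $4\delta$ in place of $4$. ∎
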